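# Blind source separation of wide random even mixtures with linearly many sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) followed by independent component analysis (ICA) separates a high-dimensional nonlinear mixture by isolating its linear component. An even nonlinearity, such as a square or an absolute value, leaves no linear component, and existing guarantees for quadratic mixtures of $N_s$ sources use on the order of $N_s^2$ sensors. We show that linearly many suffice. We consider noiseless two-layer mixtures with Gaussian weights, no offsets, a polynomially wide hidden layer, and an unknown even nonlinearity whose zeroth and second Hermite coefficients are nonzero. The sources are independent, identically distributed, symmetric and non-binary, with finite moments and nonzero excess kurtosis. Our first theorem states that, for any fixed $\varepsilon>0$, the second-order kernels of the mixture can be identified in polynomial time, with vanishing error, from only $N_s^{\varepsilon}$ sensors. Our second theorem states that $N_x$ sensors then determine the source vector, up to an unavoidable overall sign, with mean square error $O(N_s/N_x)+o(1)$ per source. For the square nonlinearity, the error already vanishes at a large constant ratio $N_x/N_s$. A third theorem recovers the kernels up to rotation when the sources are Gaussian and $N_x\gg N_s\log^2N_s$.

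## Introduction

Blind source separation (BSS) asks for the hidden causes of a signal when neither the causes nor their mixing can be observed. Independence and non-Gaussianity settle the question for linear mixtures [1], but not for nonlinear ones [2]. Identifiability can be restored by restricting the mixing and the source densities [3,4], although such results do not supply efficient algorithms.

Isomura and Toyoizumi [5] proposed that high dimensionality itself makes nonlinear BSS achievable. In a random mixture with many more sensors than sources, the part that is linear in the sources dominates the covariance spectrum, so PCA reduces the problem to linear ICA. They also exhibited a failure of this mechanism: with $f(v)=v^2$, no source is extracted (Fig. 2L of their first preprint version). The same obstacle arises for every even nonlinearity, and hence for intensity detectors and energy models of sensory neurons [6].

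It is not obvious what blindness costs here. If a random quadratic mixture is known, its inversion is a phase retrieval problem, which needs roughly $N_s$ measurements [7,8]. If it is unknown, the available guarantees need enough sensors to span all quadratic monomials. Ahuja et al. [9] prove identifiability of polynomial mixtures under such a rank condition. The closest algorithmic result is due to Chen, Li, Li and Zhang [10], who learn smoothed quadratic transformations of a Gaussian vector in polynomial time when there are at least of order $N_s^2$ outputs.

Here we remove this gap for wide random mixtures. The idea is to treat a tuple of sensors, observed through joint cumulants, as one virtual sensor. Virtual arrays are classical for *linear* mixtures [11], where cumulant tensors are sums of rank-one terms and underdetermined ICA is tractable [12]. A nonlinear mixture has no such decomposition. We prove that its cumulants nevertheless have a spectral gap that singles out the quadratic functions of the sources, and that the gap survives with very few physical sensors. The spectral principle of [5] can then be applied to the virtual array.

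## Results

### Even mixtures defeat linear encoders

Let the sources $s_1,\dots,s_{N_s}$ be independent with a fixed symmetric law, unit variance and finite moments of all orders. Write $\kappa=\mathrm E[s_1^4]-3$. The sensory inputs are

$$x=Bf(As)\in\mathbb R^{N_x},\tag{1}$$

where $A\in\mathbb R^{N_f\times N_s}$ and $B\in\mathbb R^{N_x\times N_f}$ have independent entries with laws $\mathcal N[0,1/N_s]$ and $\mathcal N[0,1/N_f]$. The fixed function $f$ is even, measurable and of at most polynomial growth. For a unit Gaussian $g$, we assume

$$\overline f\equiv\mathbb E f(g)\ne0,\qquad \overline{f''}\equiv\mathbb E[(g^2-1)f(g)]\ne0.\tag{2}$$

Examples are $v^2$, $|v|$, $\cos v$ and $e^{-v^2}$. Below, $\mathrm E$ averages over the sources only, and $\mathbb E$ averages over all randomness.

Since $s$ and $-s$ produce the same input, the most that can be recovered is $ss^T$. The products $s_as_b$ $(a<b)$ are orthonormal, so by Bessel's inequality affine functions of $x$ explain a total variance of at most $N_x$ among them. A linear readout of $ss^T$ therefore needs of order $N_s^2$ sensors.

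Throughout, we fix $\varepsilon\in(0,1)$ and assume that $N_s$ is large and

$$N_s^{\varepsilon}\le N_x\le N_s^{1/\varepsilon},\qquad N_f\ge N_s^{C}.\tag{3}$$

The constants $C,c>0$ depend only on $\varepsilon$, $f$ and the source law. A *blind algorithm* receives $N_s$, $\varepsilon$ and $N_s^C$ independent samples of $x$, and runs in randomized polynomial time. It is not given $A$, $B$, $f$ or the source law.

### Blind calibration theorem

The second-order kernel of sensor $i$ is $Q_i\equiv\mathrm E[x_i(ss^T-I)]$. Its squared Frobenius norm $|Q_i|^2$ has mean $\overline{f''}^{\,2}+o(1)$.

**Theorem 1 (blind calibration).** *Assume (1)–(3) and $\kappa\notin\{0,-2\}$. A blind algorithm outputs matrices $\hat Q_i$ such that, with probability at least $1-N_s^{-c}$, some signed permutation matrix $\Pi$ satisfies*

$$\frac1{N_x}\sum_i|\hat Q_i-\Pi Q_i\Pi^T|^2\le N_s^{-c}.$$

The value $\kappa=-2$ corresponds to binary sources. For $f(v)=v^2$, the means and the off-diagonal kernel entries determine the sensors up to mean square error $O(1/N_s)$. In that case the whole mixing map is learned, even with far fewer sensors than sources.

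### Linearly many sensors separate the sources

**Theorem 2 (separation).** *Under the assumptions of Theorem 1, a blind algorithm outputs an encoder $u(\cdot)$ with the following properties. Here $x$ is a new input generated by $s$, and the signed permutation $\Pi$ does not depend on that input.*

*(a) For every $f$ as above,*

$$\frac1{N_s}\mathbb E\min_{\pm}|u(x)\pm\Pi s|^2\le C\frac{N_s}{N_x}+N_s^{-c}.$$

*(b) If $f(v)=v^2$ and $N_x\ge CN_s$, a second encoder has error at most $N_s^{-c}$.*

*Both encoders can be evaluated in polynomial time.*

Thus the error decays inversely with the number of sensors per source, as it does in [5] when a linear component is present.

Gaussian sources have no preferred axes, but the mixture can still be learned up to rotation.

**Theorem 3 (Gaussian sources).** *Assume (1)–(3), Gaussian sources and $N_x\ge N_s$. A blind algorithm outputs matrices $\hat Q_i$ such that, with probability at least $1-N_s^{-c}$, some orthogonal matrix $O$ satisfies*

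$$\frac1{N_x}\sum_i|\hat Q_i-OQ_iO^T|^2\le C\frac{N_s\log^2N_s}{N_x}+N_s^{-c}.$$

All three theorems are proved in Methods.

### Cumulants provide an array of virtual sensors

Put $m=\lfloor N_s^{\varepsilon/3}\rfloor$ and $r=\lceil6/\varepsilon\rceil+2$. Calibration has four steps.

1. Rotate $x$ so that its mean lies along the last coordinate, and discard that coordinate. Reserve three groups of the remaining sensors, each consisting of $r$ blocks of $m$ sensors. Call all other sensors *probes*.
2. A *virtual sensor* of a group is a choice of one sensor from each of its blocks. Form the $m^r\times m^r$ matrix of joint cumulants between two groups. Its leading singular values form two clusters, one representing the products $s_as_b$ and the other the squares $s_a^2$.
3. Restrict the joint cumulants of all three groups to these singular subspaces. This gives an approximate multiplication table for quadratic functions, from which the individual products $s_as_b$ can be labelled.
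4. Estimate the kernel of each probe from its cumulants with the labelled virtual sensors.

The encoder in Theorem 2(a) is the suitably scaled leading eigenvector of the sum of the estimated probe kernels, weighted by the probe responses.

## Discussion

A linear component is not necessary for efficient BSS with linearly many sensors. In the model studied here, a vanishing fraction of the sensors calibrates all the others, after which standard phase retrieval decoders apply. Non-Gaussianity enters at the spectral step: the two clusters of singular values are in the ratio $1+\kappa/2$, and this reveals the source axes.

The results have clear limits. The exponents in the running time, sample size and hidden width are large, so the theorems establish achievability and do not give a practical method. The error vanishes as $N_s$ grows, and we do not prove exact recovery at fixed $N_s$. For nonlinearities other than the square, only the second-order kernels are learned. The algorithm of [10] handles smoothed instances and reaches arbitrary accuracy, whereas Theorem 3 treats random instances and reduces the number of outputs from quadratic to nearly linear.

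## Methods

### Notation

Write $d=N_s$, $t=d^{-1/2}$, $\sigma=t^{r+1}$, $\delta=m^{-1/3}$ and $\gamma=\overline{f''}^{\,2}/2$. Note that $m^{r-1}\ge d^2$ and $t\le\delta$.

We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms over the sources. The symbol $O(\cdot)$ hides constants, while $\lesssim$ also hides powers of $\log d$. *Typically* means with probability $1-O(d^{-c})$ for some $c>0$.

We repeatedly use hypercontractivity: a polynomial $h$ of bounded degree in independent copies of the sources satisfies $\|h\|_p=O(\|h\|_2)$ for each fixed $p$ [13].

Let $q_a=(s_a^2-1)/\sqrt{2+\kappa}$ and $R=t(|s|^2-d)$. Define

$$\mathcal O=\mathrm{span}\{e_{ab}\equiv s_as_b:a<b\},\qquad \mathcal D=\Big\{\sum_aX_aq_a:\sum_aX_a=0\Big\},\qquad \mathcal Q=\mathcal O\oplus\mathcal D\oplus\mathbb RR.$$

The three summands are inequivalent, absolutely irreducible representations of the signed permutation group. Invariance and equivariance refer to this group. Orthogonal projections are denoted by $\pi_{\mathcal O}$, $\pi_{\mathcal Q}$, and so on.

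For an independent copy $s'$, put $Y=t\,s\cdot s'$ and $R'=R(s')$. A kernel is *admissible* if it is a sum of $O(1)$ terms $Y^{2j}v(s)v'(s')$, with bounded coefficients and bounded $j$. Here each of $v,v'$ is $1$, $tR$, or $t^2$ times an invariant polynomial of bounded degree and bounded $L^2$ norm. Products of admissible kernels are admissible.

### Reduction to polynomial sensors

Let $y_1,\dots,y_{N_x-1}$ be the sensors left after the rotation in Step 1.

**Lemma 1.** *Fix a large constant $\omega$. If $C$ in (3) is large enough, then for typical $A$,*

$$y_i(s)=\langle G_i,\phi(s)\rangle+\xi_i(s).$$

*Given $A$, the pairs $(G_i,\xi_i)$ are i.i.d. and jointly Gaussian. Each $G_i$ is standard Gaussian in a space $\mathcal H$ of dimension $d^{O(1)}$, and the covariance operator of $\xi_i$ has Hilbert–Schmidt norm at most $d^{-\omega}$.*

*The map $\phi$ is a deterministic, even, centered, equivariant polynomial of bounded degree, with $\mathrm E|\phi|^2=O(1)$. For $k=\langle\phi(s),\phi(s')\rangle$, the kernel $dk$ is within $d^{-\omega}$ of an admissible kernel in $L^2$, and*

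$$dk=\gamma(Y^2-1)+t\,p(Y,R,R')+O_{L^2}(t^2),\tag{4}$$

*where $p$ is a polynomial of bounded degree with bounded coefficients.*

*Proof.* Given $A$, the $x_i$ are i.i.d. Gaussian fields with kernel $k_A=N_f^{-1}f(As)\cdot f(As')$. Let $\ell_A(s)=\mathrm E_{s'}k_A$. The field $x_i-(\mathrm Ex_i)\ell_A/\mathrm E\ell_A$ is independent of $\mathrm Ex_i$. Hence the $y_i$ are i.i.d. Gaussian with kernel

$$k_A^\circ=k_A-\ell_A(s)\ell_A(s')/\mathrm E\ell_A.$$

The kernel $k_A$ is within $O(N_f^{-1/2})$, in root mean square, of its mean $k_\infty$ over $A$.

The kernel $k_\infty$ is a Gaussian integral with variances $1+tR$, $1+tR'$ and covariance $tY$. It is smooth in these parameters near the identity matrix, and even in $tY$. They leave any fixed neighbourhood of the identity with probability smaller than every power of $1/d$. Taylor expansion to any fixed order is therefore valid in every $L^p$.

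Write $k_\infty=ww'+k_2$, where $w(s)$ is the mean of $f(t|s|g)$ over $g$, and primes denote evaluation at $s'$. Then $dk_2$ expands as $Y^2$ times a polynomial in $(tR,tR',t^2Y^2)$ with constant term $\gamma$. Put $\ell=\mathrm E_{s'}k_2$. Up to any prescribed power of $1/d$, both $w$ and $d\ell$ are bounded combinations of the three allowed types of $v$, with leading terms $\overline f$ and $\gamma$. With bars denoting means,

$$k_\infty^\circ=k_2+\frac{\bar\ell ww'-\bar w(w\ell'+\ell w')-\ell\ell'}{\bar w^2+\bar\ell}.$$

The denominator is bounded below by (2). Thus $dk_\infty^\circ$ is admissible up to any prescribed power of $1/d$, and it satisfies (4).

Let $\mathcal H$ be the polynomials up to a sufficiently large fixed degree. Let $\Sigma$ and $\Sigma_A$ be the compressions of $k_\infty^\circ$ and $k_A^\circ$ to $\mathcal H$. Write $\pi_{\mathcal H}y_i=\Sigma_A^{1/2}G_i$, and define $\phi$ by $\langle G,\phi\rangle=\Sigma^{1/2}G$. Then

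$$\xi_i=(1-\pi_{\mathcal H})y_i+(\Sigma_A^{1/2}-\Sigma^{1/2})G_i.$$

The first term has negligible covariance because $k_A^\circ$ is close to a polynomial kernel. So does the second for large $N_f$, because $\|\Sigma_A^{1/2}-\Sigma^{1/2}\|^2\le\|\Sigma_A-\Sigma\|$. ∎

Apart from the initial rotation, calibration uses only joint cumulants of at most $3r$ *distinct* sensors. Replace their factors $y_i$ by $\langle G_i,\phi\rangle$ one at a time. By independence, each change in a moment has mean square equal to the integral of a product of covariance kernels, one of which is that of $\xi_i$. By Hölder's inequality, this is $O(d^{-\omega})$.

Sampling errors, including the error in the mean that defines the rotation, can be made smaller than any fixed power of $1/d$ by Chebyshev's inequality. Only polynomially many cumulants are used. We therefore choose $\omega$ and the sample size large, and absorb these errors in the estimates below.

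### The cumulants have a spectral gap

Let $K_n\in\mathcal H^{\otimes n}$ be the $n$th cumulant tensor of $\phi$. Write $K_{p,q}$ for $K_{p+q}$ viewed as a matrix with $p$ row modes and $q$ column modes. Define the Appell tensors $\mathcal A_p$ and the operators $\Phi_p:L^2\to\mathcal H^{\otimes p}$ by the formal series

$$\frac{e^{\langle z,\phi\rangle}}{\mathrm Ee^{\langle z,\phi\rangle}}=1+a(z),\qquad a(z)=\sum_{p\ge1}\frac{\langle\mathcal A_p,z^{\otimes p}\rangle}{p!},\qquad \Phi_ph=\mathrm E[h\mathcal A_p].$$

Thus $\mathrm E\mathcal A_p=0$, and $\Phi_ph$ is the joint cumulant of $h$ with $p$ copies of $\phi$.

**Lemma 2.** *For $1\le p,q,n\le3r$:*

*(a) $\|\Phi_p\|=O(t^{p+1})$ and $\|\Phi_p(1-\pi_{\mathcal Q})\|=O(t^{p+2})$.*

*(b) $|K_n|=O(t^n)$ and $\|K_{p,q}-\Phi_p\Phi_q^*\|=O(t^{p+q+4})$. In particular, $\|K_{p,q}\|=O(t^{p+q+2})$.*

*(c) For unit $X\in\mathcal O$, $|\Phi_pX|^2\sim(2\gamma)^pp!\,d^{-p-1}$. For unit $X\in\mathcal D$ and $p\ge3$, the same holds with an extra factor $1+\kappa/2$.*

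*Proof.* (a) Expand $h$ in products of the orthonormal polynomials of the source law. A basis element of total degree $l$ correlates with at most $O(d^{j-l/2})$ entries of $s^{\otimes2j}$, because every index outside its support must occur at least twice. Each entry correlates with $O(1)$ basis elements. So if $h$ contains only degrees at least $l$,

$$t^{j}\,|\mathrm E[hs^{\otimes2j}]|=O(t^{l/2})\|h\|_2.\tag{5}$$

To bound $\langle h,k^ph\rangle$, we may take $h$ even and of bounded degree. Apply (5) to $vh$, for the three allowed types of $v$. If $h$ is centered, the result is $O(t)\|h\|_2$ in each case. If also $h\perp\mathcal Q$, it is $O(t^2)\|h\|_2$: use $l=4$ for $v=1$, and note that $Rh$ is centered for $v=tR$.

Admissibility now shows that $|\mathrm E[h\phi^{\otimes p}]|=\langle h,k^ph\rangle^{1/2}$ is $O(t^{p+1})\|h\|_2$ and $O(t^{p+2})\|h\|_2$ in the two cases. Also $|\mathrm E\phi^{\otimes p}|=(\mathrm Ek^p)^{1/2}=O(t^p)$. The tensor $\mathcal A_p$ is a fixed linear combination of permuted products of a tensor power of $\phi$ with moment tensors. This proves (a).

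(b) The moment bound gives $|K_n|=O(t^n)$. The mixed cumulants $K_{p,q}$ are generated by $\log(1+\mathrm E[a(z)a(z')])$. The first-order term gives $\Phi_p\Phi_q^*$. Every other term is a tensor product of at least two such matrices, with row modes and column modes permuted separately. Apply (a).

(c) By Schur's lemma, it suffices to treat $X=s_1s_2$ and $X=(q_1-q_2)/\sqrt2$. The moment–cumulant formula expresses $|\Phi_pX|^2$ as a fixed combination of terms $\mathrm E[X(s)X(s')\prod k]$. Each product has $p$ kernels, evaluated at pairs from a family of independent copies that includes $s,s'$.

Insert (4) and factor out $d^{-p}$. The correction of order $t$ is a polynomial in the variables $Y$ and $R$ of these copies. Expand it in the contributions of coordinates 1 and 2, each of which is $t$ times a quadratic. Since $X(s)X(s')$ is orthogonal to polynomials of degree below four, this correction contributes $O(t^3)$.

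The remainder is invariant and has norm $O(t^2)$. Averaging $X(s)X(s')$ over the group gives a function of norm $(\dim\mathcal O)^{-1/2}$ or $(\dim\mathcal D)^{-1/2}$. So the remainder also contributes $O(t^3)$.

Adding a constant to the kernel does not change the cumulant expression, since it amounts to appending a constant feature. Up to $O(d^{-p-3/2})$, we may therefore replace $\phi$ by $\sqrt\gamma\,s\otimes s/d$.

An entry of the resulting cumulant is indexed by $p$ ordered edges on $\{1,\dots,d\}$. Regard $s_1s_2$ as one more edge, and $q_1$ as a loop. The entry vanishes unless the graph is connected and all its degrees are even.

- For $s_1s_2$, the graphs with the most vertices are simple paths from 1 to 2. They give $(1+o(1))2^pp!\,d^{p-1}$ entries equal to 1.
- For $q_1$, they are simple cycles through 1. They give half as many entries, each equal to $\sqrt{2+\kappa}$.

All other graphs contribute a lower power of $d$, as does the cross term between $q_1$ and $q_2$. ∎

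For a matrix $N$ whose indices are tensor modes, let $N^Z$ be the matrix obtained by moving the modes in $Z$ to the opposite side. Define trilinear forms on $\mathcal D\times\mathcal O\times\mathcal O$ and on $\mathcal O^3$ by

$$T_1(X,e_{ab},e_{ab})=X_a+X_b,\qquad T_2(e_{ab},e_{bc},e_{ca})=1\quad(a,b,c\text{ distinct}),$$

with all other entries zero. Their norms are of order $d$ and $d^{3/2}$.

**Lemma 3.** *There is an equivariant isometry $U=(U_{\mathcal O},U_{\mathcal D})$ from $\mathcal O\oplus\mathcal D$ to $\mathcal H^{\otimes r}$ with $K_{r,r}U=U\beta$. Here $\beta$ acts by positive scalars $\beta_{\mathcal O},\beta_{\mathcal D}$ of order $\sigma^2$, and $\beta_{\mathcal D}/\beta_{\mathcal O}\to1+\kappa/2$. Moreover:*

*(a) Each of $\sigma^{-2}(K_{r,r}-U\beta U^T)$ and $(d/\sigma)(1-UU^T)K_{r,1}$ is a matrix of rank at most one and norm $O(1)$, plus a matrix of norm $O(t)$.*

*(b) With $\mathcal M_0=\pi_{\mathcal O}\Phi_1^*$, we have $U_{\mathcal O}^TK_{r,1}=\beta_{\mathcal O}^{1/2}\mathcal M_0+O(t\sigma/d)$.*

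*(c) $\|U^Z\|=O(1)$ for a proper subset $Z$ of the $r$ row modes, and $\|U^Z\|\le d$ for the full set.*

*(d) On the two domains above, $K_{3r}(U\cdot,U\cdot,U\cdot)$ equals $T_1$ and $T_2$ times positive scalars of order $\sigma^3$.*

*Proof.* Lemma 2 gives $K_{r,r}=\Phi_r\pi_{\mathcal Q}\Phi_r^*+O(t^2\sigma^2)$. Restrict this identity to the isotypic components of $\mathcal O$ and $\mathcal D$. Each has one isolated irreducible eigenspace, close to the image of $\Phi_r$. Projecting $\Phi_r$ onto it and normalizing defines $U$. It satisfies $U=\Phi_r\beta^{-1/2}+O(t^2)$ and

$$\|\Phi_r^*UX-\beta^{1/2}X\|_2=O(t\sigma)\|X\|_2.\tag{6}$$

Claims (a) and (b) follow from Lemma 2. The rank-one terms come from the direction $R$.

For (c), use $U=K_{r,r}U\beta^{-1}$ together with Lemma 2(b). The full set gives $|U|\le d$.

For (d), sign changes force the stated zero patterns. Permutations then force proportionality to $T_1$ and $T_2$, so it remains to estimate one value at unit vectors. The three-group cumulant is generated by $\log\mathrm E\prod_{j=1}^3(1+a(z_j))$. Its first-order term is

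$$\mathrm E[(\Phi_r^*UX)(\Phi_r^*UX')(\Phi_r^*UX'')].$$

Every other term contains at least four Appell factors. Using one independent copy of $s$ per expectation, write such a term as the mean of a product of three polynomials, each of the form $(\Phi_{p_1}^*\otimes\cdots\otimes\Phi_{p_j}^*)UX$. Hölder's inequality, hypercontractivity and Lemma 2(a) bound it by $O(t^{3r+4})=O(t\sigma^3)$.

Finally apply (6), using $\mathrm E[Xe_{ab}^2]=\sqrt{2+\kappa}\,(X_a+X_b)$ and $\mathrm E[e_{ab}e_{bc}e_{ca}]=1$. ∎

### The gap survives with few sensors

Each reserved block defines an $m\times\dim\mathcal H$ matrix with rows $G_i/\sqrt m$. The observed cumulants, divided by $\sqrt m$ for each block, are obtained from $K_n$ by applying these independent matrices to the corresponding modes. We call this operation *sketching*. The next lemma uses the iteration of the noncommutative Khintchine inequality from [14,15].

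**Lemma 4.** *Let $\tilde N$ be obtained by sketching $O(1)$ modes of a deterministic matrix $N$ of polynomial size. Let $Z$ range over sets of sketched modes. Typically,*

$$\|\tilde N\|\lesssim\max_Zm^{-|Z|/2}\|N^Z\|.\tag{7}$$

*If only row modes are sketched, then also*

$$\|\tilde N^T\tilde N-N^TN\|\lesssim m^{-1/2}\max_Zm^{-\max(|Z|-1,0)}\|N^Z\|^2.\tag{8}$$

*Proof.* For matrices $N_j$ of size at most $D$ and independent unit Gaussians $g_j$, we have [16]

$$\Big\|\sum_jg_jN_j\Big\|\le u\max\Big(\Big\|\sum_jN_j^TN_j\Big\|,\Big\|\sum_jN_jN_j^T\Big\|\Big)^{1/2}\tag{9}$$

except with probability $2De^{-u^2/2}$. When one mode $z$ is sketched, the two variances are $\|N\|^2$ and $\|N^{\{z\}}\|^2/m$. Iterating over the modes proves (7).

For one row mode, $\tilde N^T\tilde N$ is an average of $m$ i.i.d. matrices with mean $N^TN$. By (9), each has norm $\lesssim\|N\|^2+\|N^{\{z\}}\|^2$ outside a superpolynomially unlikely event. After truncation, the matrix Hoeffding inequality [16] bounds the deviation by $m^{-1/2}$ times this quantity, up to logarithms. Apply this one mode at a time, bounding the partially sketched matrices by (7). This gives (8). ∎

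Write $N\doteq N'$ if $N-N'$ is a matrix of norm $\lesssim\delta$ plus a matrix of rank $O(1)$ and norm $\lesssim1$. This relation is preserved by products of matrices of norm $\lesssim1$.

**Lemma 5.** *Suppose $\kappa\notin\{0,-2\}$. Typically, one can compute the following in unknown orthonormal bases of $\mathcal O$ and $\mathcal D$:*

*(a) estimates of $T_1$ and $T_2$ with relative Frobenius error $\lesssim\delta$;*

*(b) the vector $\mathcal MG_i$ for every probe, where $\mathcal M$ is independent of the probes, $\|\mathcal M\|=O(1/d)$, and $d\mathcal M\doteq d\mathcal M_0$.*

*Proof.* Let $S_j$ be the tensor product of the $r$ sketches in group $j$, and put $V_j=S_jU$. By (8), Lemma 3(c) and $m^{r-1}\ge d^2$, we have $\|V_j^TV_j-I\|\lesssim\delta$.

*Singular subspaces.* We observe $M_j=S_1K_{r,r}S_j^T$ for $j=2,3$. Apply (7) to the small remainder in Lemma 3(a). Its term with $Z=\varnothing$ is $O(t)$. Moving modes $Z_1,Z_2$ on the two sides of $U\beta U^T$ gives norm at most $\|\beta\|\|U^{Z_1}\|\|U^{Z_2}\|$. By Lemmas 2(b) and 3(c), every other rearrangement of the remainder therefore has norm $O(1)$, with an extra factor $d$ for each group moved in full. Such a group also contributes the weight $m^{-r/2}$. Hence

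$$\sigma^{-2}M_j\doteq\sigma^{-2}V_1\beta V_j^T.$$

Apart from $O(1)$ exceptions, the singular values of $M_2$ cluster at $\beta_{\mathcal O}$, $\beta_{\mathcal D}$ and $0$. The $2d$-th singular value $\hat\beta$ estimates $\beta_{\mathcal O}$ with relative error $\lesssim\delta$. The $\lfloor d/2\rfloor$-th exceeds $(1+\sqrt\delta)\hat\beta$ exactly when $\kappa>0$, which determines the order of the clusters. In that order, collect $\dim\mathcal O$ and $\dim\mathcal D$ left singular vectors into $W_{\mathcal O}$ and $W_{\mathcal D}$.

A quadratic polynomial in $\sigma^{-4}M_2M_2^T$ isolates either cluster. It follows that $W_{\mathcal O}W_{\mathcal O}^T\doteq V_{1,\mathcal O}V_{1,\mathcal O}^T$, and likewise for $\mathcal D$. Taking polar factors gives orthonormal bases of $\mathcal O$ and $\mathcal D$ in which

$$W_{\mathcal O}\doteq V_{1,\mathcal O},\qquad W_{\mathcal D}\doteq V_{1,\mathcal D},\qquad W_j\equiv M_j^TW_{\mathcal O}/\hat\beta\doteq V_{j,\mathcal O}.\tag{10}$$

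*Part (a).* Contract the observed three-group tensor $\tilde K_{3r}$ with $(W_{\mathcal D},W_2,W_3)$ or with $(W_{\mathcal O},W_2,W_3)$. Let $D_1$ be the dimension of the first space. The target in Lemma 3(d) has norm of order $\sigma^3\sqrt{dD_1}$.

By (7), each matrix form of $\tilde K_{3r}$ with one group against the other two has norm $\lesssim t^{3r+2}=\sigma^3\sqrt d$. After the first group is contracted, the Frobenius norm is thus $\lesssim\sigma^3\sqrt{dD_1}$. Replacing the $W$'s by the $V$'s costs $\lesssim\delta\sigma^3\sqrt{dD_1}$ for the small parts in (10), and $\lesssim\sigma^3\sqrt d$ for the parts of bounded rank.

It remains to compare $K_{3r}(S_1^TS_1U,S_2^TS_2U,S_3^TS_3U)$ with its mean, which is the target. Each mode carries an independent matrix $I+\Delta$, where $\Delta$ is centered and its entries have covariance operator at most $2/m$. The term with $\Delta$ on a nonempty set $Z$ has mean square at most $(2/m)^{|Z|}|J_Z|^2$. Here $J_Z$ is the contraction in which both ends of every mode in $Z$ are left open.

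Bound the first copy of $U$ by its Frobenius norm $\sqrt{D_1}$. Bound $K_{3r}$ as an operator on the modes still joined to that copy, and bound the other two copies by Lemma 3(c). This gives $|J_Z|=O(\sigma^3\sqrt{dD_1})$, with an extra factor $d$ for each group contained in $Z$. Since $m^{r-1}\ge d^2$, the relative mean square error is $O(1/m)$. Apply Markov's inequality, and rescale to the known norms of $T_1$ and $T_2$.

*Part (b).* The cumulants of probe $i$ with group 1 form the vector $S_1K_{r,1}G_i$. Set $\mathcal M=\hat\beta^{-1/2}W_{\mathcal O}^TS_1K_{r,1}$. Equation (8) gives $\|S_1K_{r,1}\|=O(\sigma/d)$, with no logarithmic loss. The argument used for $M_j$ gives

$$(d/\sigma)S_1K_{r,1}\doteq(d/\sigma)V_1U^TK_{r,1}.$$

Now use (10) and Lemma 3(b). ∎

### Labelling the products of sources

**Lemma 6.** *From the estimates in Lemma 5(a), one can typically find, in polynomial time, an orthonormal basis $(\hat e_{ab})$ of $\mathcal O$ such that $\sum_{a<b}|\hat e_{ab}-e_{ab}|^2\le d^{2-c}$ after a signed permutation of the sources.*

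*Proof.* The bounds below hold in expectation over the algorithm's random choices. Markov's inequality then gives the claim.

Let $P_a$ be the projection onto $\mathrm{span}\{e_{ab}:b\ne a\}$. The form $T_1$ specifies $L_X=\sum_aX_aP_a$ for $X\in\mathcal D$. Adjoin the direction $(1,\dots,1)/\sqrt d$, whose operator is known to be $2I/\sqrt d$. In any orthonormal basis of $\mathbb R^d$,

$$\sum_\alpha L_\alpha^2\preceq2I,\qquad |L_X|^2\le2d|X|^2.\tag{11}$$

Project the estimate onto the convex set of families of symmetric matrices satisfying (11). This is a semidefinite program, and its result obeys $\sum_\alpha|\hat L_\alpha-L_\alpha|^2\lesssim\delta^2d^2$.

*Finding the source axes.* For a standard Gaussian $g\in\mathbb R^d$, form

$$(\hat H_g)_{\alpha\alpha'}=d^{-1}\mathrm{tr}(\hat L_\alpha\hat L_g\hat L_{\alpha'}).$$

With the true $L$, this matrix is within Frobenius distance $\lesssim1$ of $\mathrm{diag}(g)$ in the source basis. Replace the middle factor by $L_g$, and then replace the outer factors. Using (11), $|\hat L_g-L_g|\lesssim\delta d$ and $\|L_g\|\lesssim1$, we obtain $|\hat H_g-\mathrm{diag}(g)|\lesssim\delta\sqrt d$.

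We now use random spectral cuts, a device going back to Connes [17]. Partition the line by a randomly shifted grid of mesh $\sqrt\delta$. Let $\hat\Theta_j$ and $\Theta_j$ be the spectral projections of these two matrices on its cells. Two numbers fall in different cells with probability at most their distance divided by $\sqrt\delta$. Expanding in the two eigenbases and applying Cauchy–Schwarz gives

$$\mathbb E\sum_j|\hat\Theta_j-\Theta_j|^2\le2\sqrt{d/\delta}\;\mathbb E|\hat H_g-\mathrm{diag}(g)|\lesssim\sqrt\delta\,d.$$

Repeat this independently $J$ times, with $J$ a constant such that $\delta^{J/2}\le d^{-3}$. Form all products of one projection from each repetition; at most $d^J$ of the estimated products are nonzero. Each family of projections sums to the identity, so telescoping bounds the total squared error of the products by $\lesssim\sqrt\delta\,d$.

With probability $1-O(1/d)$, no two sources share all $J$ cells. The nonzero true products are then exactly the $d$ projections onto the source axes. Keep the $d$ estimated products of largest Frobenius norm, and take their leading left singular vectors. Only $\lesssim\sqrt\delta\,d$ products have error above $1/4$, so only that many selections are wrong. Passing to the nearest orthogonal matrix at most doubles the error. We obtain an orthonormal basis $(\hat v_a)$ within total squared distance $\lesssim\sqrt\delta\,d$ of the source axes, up to order and signs.

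*Finding the products.* Put $\hat P_a=\hat L_{\hat v_a}$. By (11), $\sum_a|\hat P_a\mp P_a|^2\lesssim\sqrt\delta\,d^2$ and $\sum_a\hat P_a^2\preceq2I$. Since $P_aP_b=e_{ab}e_{ab}^T$,

$$\sum_{a<b}|\hat P_a\hat P_b\mp e_{ab}e_{ab}^T|^2\lesssim\sqrt\delta\,d^2.$$

Take leading singular vectors and orthogonalize again. This gives $\sum|\hat e_{ab}-\epsilon_{ab}e_{ab}|^2\lesssim\sqrt\delta\,d^2$ for some signs $\epsilon_{ab}$.

*Fixing the signs.* Every matrix form of $T_2$ has norm $O(\sqrt d)$. In the new basis, the triangle entries of the estimate of $T_2$ therefore differ from $\epsilon_{ab}\epsilon_{bc}\epsilon_{ca}$ by total squared error $\lesssim\sqrt\delta\,d^3$. Choose an index $o$ uniformly. For $a,b\ne o$, multiply $\hat e_{ab}$ by the sign of the entry for the triangle $abo$. For all but a fraction $\lesssim\sqrt\delta$ of the pairs, its sign becomes $\epsilon_{ao}\epsilon_{bo}$. This pattern is a sign change of the sources. ∎

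### Proof of Theorem 1

Relabel the sources as in Lemma 6. For each probe, let $\hat Q_i$ be the symmetric matrix with zero diagonal and entries $\langle\hat e_{ab},\mathcal MG_i\rangle$. Absorb this change of basis into $\mathcal M$. By Lemma 2(c), $\mathcal M_0\mathcal M_0^T=\lambda I$ with $\lambda\sim2\gamma/d^2$. Lemmas 5 and 6 then give, typically,

$$\|\mathcal M\|=O(1/d),\qquad|\mathcal M-\mathcal M_0|\le d^{-c},\qquad d^2\mathcal M\mathcal M^T\doteq d^2\lambda I.\tag{12}$$

Up to the negligible contribution of $\xi_i$, the off-diagonal entries of the true kernel are $\mathcal M_0G_i$. They are therefore estimated with mean square error $O(d^{-2c})$. The diagonal has mean square $O(1/d)$, because $\|\Phi_1\|=O(1/d)$.

Assign the estimate zero to the $3rm\le\sqrt{N_x}$ reserved sensors, at mean cost $O(1)$ each. Do the same for the discarded coordinate. Its cost is $O(1+N_x/d)$, because $\ell_A/\mathrm E\ell_A$ has variance $O(1/d)$. Undoing the rotation of the sensors preserves the total squared error. Markov's inequality completes the proof. ∎

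### Proof of Theorem 2

We may assume $N_x\ge d$, so there are $n\ge d/2$ probes. Both encoders output vectors of length $\sqrt d$, so atypical events contribute only a negative power of $d$ to the mean error. Condition on (12), and let $s$ be a new source vector.

*(a)* Output the leading eigenvector of $\Xi=n^{-1}\sum_iy_i(s)\hat Q_i$, scaled to length $\sqrt d$. Given $A$ and $s$, the pairs $(y_i(s),G_i)$ are i.i.d. Gaussian. Their cross-covariance is $\phi(s)$, plus a negligible term from $\xi_i$. The variance $\tau(s)^2$ of $y_i(s)$ has mean $O(1)$.

The conditional mean of $\Xi$ thus has off-diagonal entries $\mathcal M\phi(s)$. Since $\|\mathrm E\phi\phi^T\|=O(d^{-2})$,

$$\mathrm E|(\mathcal M-\mathcal M_0)\phi|^2=O(d^{-2-2c}).$$

By Lemma 2(a) and Schur's lemma,

$$(\mathcal M_0\phi)_{ab}=\Phi_1^*\Phi_1e_{ab}=\lambda s_as_b+O_{L^2}(d^{-5/2}).$$

Including the omitted diagonal, the conditional mean differs from $\lambda ss^T$ by $O(d^{-1-c})$ in root mean square Frobenius norm.

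For a unit vector $z$, the variable $z^T\hat Q_iz$ is Gaussian with variance $O(d^{-2})$. Its product with $y_i(s)$ has subexponential norm $O(\tau/d)$. Bernstein's inequality on a $1/4$-net of the sphere shows that the fluctuation of $\Xi$ has operator norm $O(\tau d^{-1}\sqrt{d/n})$ in root mean square. The signal eigenvalue $\lambda|s|^2$ is typically of order $1/d$. The Davis–Kahan inequality and $\mathrm E(|s|/\sqrt d-1)^2=O(1/d)$ prove (a).

*(b)* Put $\mathsf A_i=d\hat Q_i/2$. Minimize

$$\frac1n\sum_i(y_i-\langle\mathsf A_i,X\rangle)^2\quad\text{over }X\succeq0,\ \mathrm{tr}X=1,$$

and output the scaled leading eigenvector of the minimizer $\hat X$. This is a variant of the lifting method of [7].

Let $v=s/|s|$. For $f(v)=v^2$, the sensor $y_i$ equals $\sum_{a<b}(\mathcal M_0G_i)_{ab}s_as_b$ up to mean square error $O(1/d)$. By (12), the objective at $vv^T$ is typically at most $d^{-c}$, after decreasing $c$. Hence $Z=\hat X-vv^T$ satisfies

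$$\frac1n\sum_i\langle\mathsf A_i,Z\rangle^2\le4d^{-c}.\tag{13}$$

Let $\mathcal T=\{vz^T+zv^T:z\in\mathbb R^d\}$. The component of $Z$ orthogonal to $\mathcal T$ is positive semidefinite with trace $-v^TZv$. So the nuclear norm obeys $\|Z\|_*\le3|\pi_{\mathcal T}Z|$.

Let $\mathcal C$ be the covariance operator of $\mathsf A_i$. By (12), $\|\mathcal C\|=O(1)$ and $\mathcal C\succeq c_0(1-\pi_{\mathcal N})$ for a constant $c_0>0$. Here $\mathcal N$ is spanned by the diagonal matrices and $O(1)$ further matrices independent of $s$.

For a symmetric $H$ with $|H|=1$, we have $|\pi_{\mathcal T}H|\le2|Hv|$ and $\mathrm E|Hs|^2=1$. If $H$ is diagonal, then $|Hv|\le\max_a|v_a|$. Thus typically $\|\pi_{\mathcal T}\pi_{\mathcal N}\|=o(1)$. It follows that $|(1-\pi_{\mathcal N})Z|\ge|\pi_{\mathcal T}Z|/2$, and therefore

$$|\mathcal C^{1/2}Z|\ge\sqrt{c_0}\,\|Z\|_*/6.$$

The matrix deviation inequality [18] states that a standard Gaussian matrix $\Gamma$ with $n$ rows satisfies, for any bounded set $\Omega$,

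$$\sup_{z\in\Omega}\big||\Gamma z|-\sqrt n|z|\big|=O\Big(\mathbb E\sup_{z\in\Omega}|\langle g,z\rangle|+u\sup_{z\in\Omega}|z|\Big)$$

with probability at least $1-2e^{-u^2}$. Take for $\Omega$ the image of the nuclear unit ball under $\mathcal C^{1/2}$. Its Gaussian width is $\mathbb E\|\mathsf A_i\|=O(\sqrt d)$, by a net argument. Consequently,

$$\Big(\frac1n\sum_i\langle\mathsf A_i,Z\rangle^2\Big)^{1/2}\ge\Big(\frac{\sqrt{c_0}}6-O(\sqrt{d/n})\Big)\|Z\|_*.$$

When $n/d$ exceeds a large constant, (13) gives $|Z|^2=O(d^{-c})$. Eigenvector perturbation proves (b). ∎

### Proof of Theorem 3

For Gaussian sources, $\phi$ is equivariant under the whole orthogonal group, and $\mathcal S=\mathcal O\oplus\mathcal D$ is irreducible. Identify $\mathcal S$ with the traceless symmetric matrices by the isometry $X\mapsto s^TXs/\sqrt2$. Up to scale, its only invariant trilinear form is $\mathrm{tr}(XX'X'')$.

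Lemmas 3 and 5 hold, with the same proofs, for the single cluster $\mathcal S$. In an unknown orthonormal basis, they supply the vectors $\mathcal MG_i$, where $|\mathcal M-\mathcal M_0|\lesssim\delta$ and now $\mathcal M_0=\pi_{\mathcal S}\Phi_1^*$. They also supply an estimate of the operators

$$L_XX'=\text{the traceless part of }XX'+X'X,$$

with $\sum_\alpha|\hat L_\alpha-L_\alpha|^2\lesssim\delta^2d^3$. As in Lemma 6, project onto the valid constraints $\sum_\alpha L_\alpha^2\preceq4dI$ and $|L_X|^2\le4d|X|^2$.

Take one new observation. Put $v=s/|s|$ and $X_v=vv^T-I/d$, and form $\Xi=n^{-1}\sum_iy_i(s)\mathcal MG_i$. Given the responses, each $G_i$ is its linear regression on $y_i(s)$ plus a Gaussian vector with covariance at most $I$. The calculation in Theorem 2(a) shows that, typically, a positive multiple of $\Xi$ equals $X_v+e+\zeta$. Here $|e|\le d^{-c}$, and $\zeta$ is conditionally Gaussian with covariance of norm $O(1/n)$.

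Define the isometry $V:v^\perp\to\mathcal S$ by $Vz=(vz^T+zv^T)/\sqrt2$. Direct calculation gives $|L_{X_v}-VV^T|=O(1)$. Since $X_v$ is isotropic in $\mathcal S$, we have $\mathrm E|\hat L_{X_v}-L_{X_v}|^2\lesssim\delta^2d$. Also $|\hat L_e|=O(d^{1/2-c})$, and (9) gives $\|\hat L_\zeta\|=O(\sqrt{d\log d/n})$.

Let $\hat V$ contain the leading $d-1$ eigenvectors of $\hat L_\Xi$. The matrix $\hat V\hat V^T-VV^T$ has rank at most $2d$. The variational characterization of leading eigenspaces therefore gives, for a suitable orthonormal basis of $v^\perp$,

$$|\hat V-V|=O(\theta\sqrt d),\qquad\theta=d^{-c}+\sqrt{d\log d/n}.$$

Output $\sqrt2\,\hat V^T\hat L_{\mathcal MG_i}\hat V$, padded with a zero row and column. Its error has three parts.

- By (9), typically $\|\hat L_{\mathcal MG_i}\|=O(\sqrt{\log d/d})$ for every probe. Replacing $\hat V$ by $V$ thus costs $O(\theta\sqrt{\log d})$ in Frobenius norm.
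- Since $\|\mathrm E[VV^T]\|=O(1/d)$, replacing $\hat L_{\mathcal MG_i}$ by $L_{\mathcal M_0G_i}$ costs $\lesssim\delta^2$ in mean square.
- The matrix $V^TL_XV$ is the compression of $X$ to $v^\perp$ plus $(v^TXv)I$. After padding, it differs from $X$, in a basis that depends only on $v$, by $O(|X|^2/d)$ in mean square.

The matrix $\sqrt2\,\mathcal M_0G_i$ is the probe's kernel, up to a trace part of mean square $O(d^{-2})$. Treat the remaining sensors as in Theorem 1, and apply Markov's inequality to the terms that are negative powers of $d$. ∎
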